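# The Price of Feasibility for Robust Adaptive Backup Control Barrier Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how small the constraint tightening of a robust adaptive backup control barrier function can be if its quadratic program must be feasible throughout the tightened set. We consider backup dynamics with Euclidean Lipschitz constant $L$. We allow every smooth tightening that is computed from the dynamics near the possible backup trajectories, does not depend on the offset of the constraint, and is at most a constant plus a gain times the model mismatch along the predicted flow. We prove that the gain must grow with the horizon at an exponential rate of at least $\sqrt5L/2$ in dimension three, and that this bound tends to $\sqrt2L$ with the dimension. The Gronwall bound, whose rate is $L$, must therefore be enlarged. An explicit tightening attains the rate $\sqrt2L$ under a terminal condition, for estimators whose error boxes are nested and shrink proportionally. In the same setting, systems that contract at rate $c$ admit a gain bounded uniformly in horizon and dimension if and only if $c>L/\sqrt2$. For the component-wise Gronwall formula with $N$ parameters and nested boxes, the exact rate needed is $\sqrt{N+1}\,L$. Our counterexamples have bounded inputs and occur at the initial time, before the estimator has moved.

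**Index Terms:** Constrained control, adaptive control, control barrier functions, lower bounds.

## I. Introduction

A safety filter must return an admissible input whenever it is called. Control barrier functions (CBFs) express such filters as quadratic programs (QPs) [2], but input bounds can leave the QP without a solution. Backup CBFs (bCBFs) resolve this for known models. They certify a state by predicting its motion under a backup controller, and the backup input then solves the QP [3], [4].

Under uncertainty, the constraints along the prediction are tightened by a flow error bound [5]–[7]. Daş, van Wijk, Molnar, Ames, and Burdick [1] developed this approach for unknown parameters. Their Gronwall bound is driven by the model mismatch along the predicted flow, so it is small wherever the uncertainty has little effect. They prove safety when the QP is feasible, observe that it may be infeasible, and name two goals for future work: feasibility certificates and tighter flow bounds. They suggest contraction as a route to the second.

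Sufficient conditions for feasibility are known in related settings. Freire et al. [8] give feasible prediction-based filters for contracting systems with bounded disturbances. The closest work to ours is in tube model predictive control. There, Köhler et al. [9], [10] and Sasfi et al. [11] obtain recursive feasibility with a tube whose growth rate includes a Lipschitz constant of the uncertainty. Their results leave open whether a different construction could avoid this penalty, for example one that uses flow sensitivities or many sampled rollouts [12].

In this letter, we show that no such trajectory-based construction avoids it in the worst case, so the two goals of [1] conflict. Let $L$ be the Lipschitz constant of the backup dynamics.

- Every trajectory-based tightening (Definition 2) that guarantees feasibility has a gain whose growth rate exceeds $L$ in each dimension $n\ge3$. The required rate tends to $\sqrt2L$ as $n\to\infty$ (Theorem 2).
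- One rollout achieves the rate $\sqrt2L$, given a terminal condition and an estimator with nested, proportionally shrinking boxes (Theorem 1).
- In this setting, contraction at rate $c$ permits a gain independent of horizon and dimension exactly when $c>L/\sqrt2$ (Corollary 1).
- With nested boxes and the terminal condition, the formula of [1] guarantees feasibility exactly when its rate is raised to at least $\sqrt{N+1}\,L$. Every smaller rate $\lambda\ge L$ fails, for every horizon, on an affine system with $N+2$ states (Theorems 1 and 3).

Theorem 1 follows the nested-tube argument of [9], [10], with a new estimate of the constant. Our main contribution is the lower bound. It uses the indistinguishability principle of information-based complexity [13], applied along a chain of dynamical systems.

## II. Preliminaries

We recall the method of [1]. Consider

$$\dot x=f(x)+g(x)u+\phi(x,u)\theta,\qquad x\in\mathbb R^n,\quad u\in\mathcal U,\tag{1}$$

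where $\phi$ is affine in $u$ and $\mathcal U$ is a polytope. The unknown constant $\theta$ lies in a box, which we normalize to $\Theta=[-1,1]^N$. The safe set is $\mathcal C_{\rm S}=\{h\ge0\}$ and the backup set is $\mathcal C_{\rm B}=\{h_{\rm b}\ge0\}$. A backup controller $k_{\rm b}:\mathbb R^n\to\mathcal U$ gives the closed loop

$$\dot x=f_{\rm b}(x,\theta)=f_{\rm b}(x,0)+\psi(x)\theta,$$

where $\psi$ has columns $\psi_1,\dots,\psi_N$.

An estimator supplies $C^1$ signals $\hat\theta(t)\in\Theta$ and $\rho(t)$ such that

$$\theta-\hat\theta(t)\in\widetilde\Theta(t)\triangleq\{\eta:|\eta_i|\le\rho_i(t)\text{ for all }i\}.$$

We initialize it with $\hat\theta(0)=0$ and $\rho_i(0)=1$.

Let $\varphi(\tau,x;\theta)$ be the backup flow over a horizon $\tau\in[0,T]$, and let $\hat\varphi(\tau,x,t)=\varphi(\tau,x;\hat\theta(t))$. Tightening terms must satisfy

$$\epsilon(\tau,x,t)\ge h(\hat\varphi(\tau))-h(\varphi(\tau)),\qquad \epsilon_{\rm b}(x,t)\ge h_{\rm b}(\hat\varphi(T))-h_{\rm b}(\varphi(T))\tag{2}$$

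for all $\theta\in\Theta\cap(\hat\theta+\widetilde\Theta)$. Taking $\theta=\hat\theta$ shows that they are nonnegative. They define

$$\bar h=h(\hat\varphi(\tau))-\epsilon,\qquad \bar h_{\rm b}=h_{\rm b}(\hat\varphi(T))-\epsilon_{\rm b},$$

$$\widehat{\mathcal C}_{\rm I}(t)=\{x:\bar h(\tau,x,t)\ge0\ \ \forall\tau\in[0,T],\ \ \bar h_{\rm b}(x,t)\ge0\}.$$

The safety filter seeks $u\in\mathcal U$ such that, for all $\tau\in[0,T]$ and $\eta\in\widetilde\Theta(t)$,

$$\begin{aligned}\partial_x\bar h\,\big(f+gu+\phi\,(\hat\theta+\eta)\big)+\partial_t\bar h&\ge-\alpha(\bar h),\\ \partial_x\bar h_{\rm b}\big(f+gu+\phi\,(\hat\theta+\eta)\big)+\partial_t\bar h_{\rm b}&\ge-\alpha_{\rm b}(\bar h_{\rm b}),\end{aligned}\tag{3}$$

with class-$\mathcal K_\infty$ functions $\alpha,\alpha_{\rm b}$. The QP of [1] imposes the dual form of (3) on a grid of $\tau$.

Norms are Euclidean, and $\|v\|_{\rm s}=(\|v\|^2+\sigma^2)^{1/2}$ for a fixed $\sigma>0$. Given a rate $\lambda$ and a mismatch bound $D(x,\rho)$, let

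$$\delta(\tau,x,t)=\int_0^\tau e^{\lambda(\tau-s)}D\big(\hat\varphi(s,x,t),\rho(t)\big)\,ds,\qquad \epsilon=L_h\delta(\tau),\qquad\epsilon_{\rm b}=L_{h_{\rm b}}\delta(T),\tag{4}$$

where $L_h,L_{h_{\rm b}}>0$ are the least Lipschitz constants of $h,h_{\rm b}$. Lemma 2 of [1] takes $\lambda$ equal to the Lipschitz constant of $f_{\rm b}$, together with

$$D_\Sigma(x,\rho)=\sum\nolimits_i\rho_i\|\psi_i(x)\|_{\rm s}.$$

## III. Problem Formulation

Fix $L>0$ and $\mu\in(-L,L]$.

**Assumption 1.** The functions $f_{\rm b},h,h_{\rm b}$ are $C^1$, and $h,h_{\rm b}$ are Lipschitz. The set $\mathcal C_{\rm B}\subseteq\mathcal C_{\rm S}$ is forward invariant under $f_{\rm b}(\cdot,\theta)$ for each $\theta\in\Theta$. For all $x,w$ and all $\theta\in\Theta$, the Jacobian $J=\partial_xf_{\rm b}(x,\theta)$ satisfies

$$\|J\|\le L,\qquad w^\top Jw\le\mu\|w\|^2.\tag{5}$$

The case $\mu=L$ is the Lipschitz setting of [1]. The case $\mu=-c<0$ describes contraction at rate $c$.

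**Definition 1.** An estimator is *nested* if $|\dot{\hat\theta}_i|\le-\dot\rho_i$ for all $i$. It is *proportional* if all $\rho_i(t)$ equal a common value $\nu(t)$. It *starts at rest* if $\dot{\hat\theta}(0)=\dot\rho(0)=0$.

**Example 1.** The DREM estimator [14] used in [1] satisfies $\dot{\hat\theta}_i=\gamma_i\chi^2(\theta_i-\hat\theta_i)$ and $\dot\rho_i=-\gamma_i\chi^2\rho_i$, where $\chi$ is the determinant of the extended regressor. Hence it is nested. It is proportional when the gains $\gamma_i$ are equal, and it starts at rest when $\chi(0)=0$.

A *tightening rule*, for given $n,N,T,L,\mu$, assigns terms satisfying (2) to each triple $(f_{\rm b},h,h_{\rm b})$ that satisfies Assumption 1. These terms are $C^1$ and depend on $t$ only through $(\hat\theta,\rho)$.

Let $\mathcal R_V(x)$ be the set of points reached from $x$ within time $T$ by $\dot x=f_{\rm b}(x,\theta(\cdot))$, over all $\Theta$-valued signals of total variation at most $V$. In particular, $\mathcal R_0(x)$ contains every possible true backup trajectory.

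**Definition 2.** A rule is *trajectory-based* if it has the following two properties.

1. Adding a constant to $h$ does not change $\epsilon$.
2. There is a finite $V$ such that, for fixed $h$ and $h_{\rm b}$, any two backup dynamics that agree on a neighborhood of $\mathcal R_V(x)$ receive the same $\epsilon(\cdot,x,0)$.

The rule has *gain* $G\ge0$ if there is $c_0\ge0$ such that, for all triples and all $\tau,x$,

$$\max\Big\{\frac{\epsilon(\tau,x,0)}{L_h},\frac{\epsilon_{\rm b}(x,0)}{L_{h_{\rm b}}}\Big\}\le G\bar d(x)+c_0,\qquad \bar d(x)\triangleq\max_{s\in[0,T],\,\eta\in\Theta}\|\psi(\hat\varphi(s,x,0))\eta\|.\tag{6}$$

The first property reflects that (2) does not involve the offset of $h$. The constant $c_0$ allows for smoothing.

The class is broad. A rule may use the flows for all $\theta\in\Theta$, sensitivities of any order, and rollouts with a bounded number of parameter switches. It may exploit the shape of $h$, and it need not come from a tube. The rule of [1] is trajectory-based with gain $\sqrt N(e^{LT}-1)/L$, because $\sum_i\|\psi_i\|\le\sqrt N\max_{\eta\in\Theta}\|\psi\eta\|$.

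**Problem 1.** Find the smallest gain of a trajectory-based rule that guarantees the solvability of (3) on the tightened set.

## IV. Main Results

We proceed in three steps. First, we find rates for which (4) guarantees feasibility. Second, we construct a chain of systems whose consecutive members a trajectory-based rule cannot distinguish. Third, we derive the lower bound from this chain.

All rates are values of one function. For $q>0$, let

$$\Lambda(q)\triangleq\max_{-L\le a\le\mu}\Big(a+q\sqrt{L^2-a^2}\Big)=a_q+qb_q,\tag{7}$$

where $a_q=\min\{\mu,L/\sqrt{1+q^2}\}$ and $b_q=(L^2-a_q^2)^{1/2}>0$. Thus $\Lambda(q)\ge\mu$, and

$$\Lambda(q)=\sqrt{1+q^2}\,L\ \ \text{ if }\mu=L,\qquad\Lambda(q)=q\sqrt{L^2-c^2}-c\ \ \text{ if }\mu=-c<0.$$

For proportional estimators, we also use a smooth maximum over the vertices of the box:

$$D_{\max}(x,\rho)=\nu\sigma\ln\sum_{\varsigma\in\{\pm1\}^N}\exp\big(\|\psi(x)\varsigma\|_{\rm s}/\sigma\big).$$

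It exceeds $\max_{\eta\in\widetilde\Theta}\|\psi\eta\|$ by at most $\nu\sigma(1+N\ln2)$.

A nested estimator remains in the compact set $\mathcal P=\{(\hat\theta,\rho):\rho_i\ge0,\ |\hat\theta_i|+\rho_i\le1\}$. Whenever $D=D_{\max}$, we assume that the estimator is proportional and restrict $\mathcal P$ accordingly.

**Lemma 1.** *Suppose Assumption 1 holds and the estimator is nested. Let $(D,q)$ be $(D_\Sigma,\sqrt N)$ or $(D_{\max},1)$. Then, for all $\eta\in\widetilde\Theta(t)$ and all unit vectors $w$,*

$$\|\psi\eta\|\le D,\qquad\|\psi\dot{\hat\theta}\|+\partial_tD\le0,\qquad w^\top J(x,\hat\theta)w+|\partial_xD\,w|\le\Lambda(q).\tag{8}$$

*Proof.* The first inequality follows from the definitions. The second follows from the first, because $\dot{\hat\theta}$ lies in the box with half-widths $-\dot\rho$ and $D$ is linear in $\rho$.

For the third, put $v_0=J(x,\hat\theta)w$, $v_i=\rho_i\,\partial_x\psi_i\,w$, and $a=w^\top v_0\in[-L,\mu]$. By (5), $\|v_0+\sum_i\varsigma_iv_i\|^2\le L^2$ for every sign vector $\varsigma$. We average this inequality over all sign vectors, and separately over the pair $\pm\varsigma$. Since $\|v_0\|\ge|a|$, we obtain

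$$\sum\nolimits_{i\ge1}\|v_i\|^2\le L^2-a^2,\qquad\Big\|\sum\nolimits_{i\ge1}\varsigma_iv_i\Big\|^2\le L^2-a^2.$$

Moreover, $|\partial_xD_\Sigma w|\le\sum_{i\ge1}\|v_i\|$ and $|\partial_xD_{\max}w|\le\max_\varsigma\|\sum_{i\ge1}\varsigma_iv_i\|$. In both cases $|\partial_xD\,w|\le q\sqrt{L^2-a^2}$, and (7) applies. ∎

The flow error satisfies $\partial_\tau\|\varphi-\hat\varphi\|\le\mu\|\varphi-\hat\varphi\|+D(\hat\varphi,\rho)$ almost everywhere. Therefore, (4) satisfies (2) for every $\lambda\ge\mu$.

Feasibility also depends on how the prediction changes when it is recomputed. For fixed $\eta\in\widetilde\Theta(t)$, this change is measured by

$$\mathcal LF\triangleq\partial_tF+\partial_xF\,f_{\rm b}(x,\hat\theta+\eta)-\partial_\tau F.$$

Let $w(\tau)=\mathcal L\hat\varphi$. The identity $\partial_x\hat\varphi\,f_{\rm b}(x,\hat\theta)=\partial_\tau\hat\varphi$ and the sensitivity equations give

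$$w'=J(\hat\varphi,\hat\theta)w+\psi(\hat\varphi)\dot{\hat\theta},\qquad w(0)=\psi(x)\eta.\tag{9}$$

Differentiating the convolution in (4) gives

$$\mathcal L\delta=-e^{\lambda\tau}D(x,\rho)+\int_0^\tau e^{\lambda(\tau-s)}\big(\partial_xD\,w(s)+\partial_tD\big)\,ds,\tag{10}$$

where the derivatives of $D$ are evaluated at $\hat\varphi(s)$.

**Lemma 2.** *In the setting of Lemma 1, if $\lambda\ge\Lambda(q)$, then*

$$\|\mathcal L\hat\varphi\|+\mathcal L\delta\le-e^{\lambda\tau}\big(D(x,\rho)-\|\psi(x)\eta\|\big)\le0.$$

*Proof.* The function $E=\|w\|+\mathcal L\delta$ is Lipschitz in $\tau$, and $E(0)=\|\psi(x)\eta\|-D(x,\rho)$. By (8)–(10), almost everywhere,

$$E'\le\Lambda(q)\|w\|+\lambda\mathcal L\delta+\|\psi\dot{\hat\theta}\|+\partial_tD\le\lambda E.$$

Integration proves the claim. ∎

As in tube model predictive control, we need a condition at the end of the horizon. Let $\mathcal O$ be a compact set of operating states.

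**Assumption 2.** We have $h/L_h>h_{\rm b}/L_{h_{\rm b}}$ on $\mathcal C_{\rm B}$. Moreover, whenever $x\in\mathcal O$, $(\hat\theta,\rho)\in\mathcal P$, and $\bar h_{\rm b}=0$ for the tightening (4), the point $\xi=\hat\varphi(T)$ satisfies

$$\nabla h_{\rm b}(\xi)f_{\rm b}(\xi,\hat\theta)\ge\lambda h_{\rm b}(\xi)+L_{h_{\rm b}}D(\xi,\rho).\tag{11}$$

**Theorem 1.** *Let the estimator be nested. Use (4) with $D_\Sigma$ and $\lambda\ge\Lambda(\sqrt N)$ or, if the estimator is also proportional, with $D_{\max}$ and $\lambda\ge\Lambda(1)$. Under Assumptions 1 and 2, there are $\alpha,\alpha_{\rm b}$ such that $u=k_{\rm b}(x)$ satisfies (3) for all $t\ge0$ and $x\in\mathcal O\cap\widehat{\mathcal C}_{\rm I}(t)$.*

*Proof.* For $u=k_{\rm b}(x)$, the first left-hand side in (3) equals

$$\partial_\tau\bar h+\nabla h(\hat\varphi)\,\mathcal L\hat\varphi-L_h\mathcal L\delta.$$

By Lemma 2, this is at least $\partial_\tau\bar h$.

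Consider the compact set of $(\tau,x,\hat\theta,\rho)\in[0,T]\times\mathcal O\times\mathcal P$ for which $x$ belongs to the tightened set. There $\hat\varphi(T)\in\mathcal C_{\rm B}$, so Assumption 2 gives $\bar h(T)/L_h>\bar h_{\rm b}/L_{h_{\rm b}}\ge0$. Every zero of $\bar h$ is therefore a minimum over $\tau$ attained before $T$, and hence has $\partial_\tau\bar h\ge0$.

Let $m(r)$ be the maximum of $0$ and the values of $-\partial_\tau\bar h$ on the part of this set where $\bar h\le r$. Then $m$ is bounded and nondecreasing. By compactness, $m(r)\to0$ as $r\downarrow0$. The function $\alpha(r)=r+\int_1^2m(rs)\,ds$ is of class $\mathcal K_\infty$ and dominates $m$, which proves the first inequality in (3).

Similarly, the second left-hand side is at least $\nabla h_{\rm b}f_{\rm b}-L_{h_{\rm b}}(\lambda\delta+D)$, evaluated at $\tau=T$. By (11), this is nonnegative where $\bar h_{\rm b}=0$. The same construction gives $\alpha_{\rm b}$. ∎

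*Remark 1.* While $\max_i\rho_i$ is bounded away from zero, the last inequality in Lemma 2 is uniformly strict on $\mathcal O$, since $\sigma>0$. The functions $\alpha,\alpha_{\rm b}$ can then be taken linear.

We now turn to the lower bound. For the rest of this section, let $n\ge3$ and

$$p=n-1,\qquad q=1-\frac1p,\qquad t_q=\frac1{qb_q},\qquad \underline G(n,T)=\frac1e\int_{t_q}^Te^{\Lambda(q)s}\,ds,\tag{12}$$

where $T>t_q$.

The construction uses one coordinate as a clock. In each time slot, the uncertainty can displace the state in one direction. This displacement strengthens the uncertainty of later slots in all orthogonal directions. The coupling is skew-symmetric, so it does not affect the contraction rate.

We first define the waypoints of this process. Take $a\in\mathbb R$, $b,d>0$, $\kappa\in(0,1)$, $T_1\in(t_q,T)$, and a multiple $K$ of $p$. Put $r_k=k(T_1-t_q)/K$ for $0\le k\le K$ and $r_{K+1}=T_1$. The slots are $I_k=[r_k,r_{k+1}]$. In $\mathbb R^p$, with coordinates $Y^l$ and unit vectors $e_l$, let $Y_0=0$ and

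$$Y_{k+1}=Y_k+\kappa|I_k|\,m_k(Y_k)\,e_{\iota_k},\qquad m_k(Y)\triangleq d\min_{r\in I_k}e^{-ar}+b\sum_{l\ne\iota_k}Y^l,\tag{13}$$

for $0\le k\le K$. The indices $\iota_0,\dots,\iota_{K-1}$ cycle through $1,\dots,p$. The last index $\iota_K$ marks a smallest coordinate of $Y_K$.

**Lemma 3.** *If $G<\underline G(n,T)$ and $c_0\ge0$, these parameters can be chosen so that $a<\mu$, $a^2+b^2<L^2$, and*

$$M\triangleq e^{aT_1}\|Y_{K+1}\|\ge Gd+c_0+2.$$

*Proof.* The coordinates of $Y_k$ are nonnegative and nondecreasing in $k$. Let $\ell_k$ be their sum, and put $S=T_1-t_q$ and $\Delta=S/K$. During one cycle, each coordinate appears in $p-1=qp$ of the sums in (13). Thus, for $k=0,p,\dots,K-p$,

$$\ell_{k+p}\ge(1+\kappa qb\,p\Delta)\ell_k+\kappa d\Delta\sum_{j=k}^{k+p-1}\min_{r\in I_j}e^{-ar}.$$

Iterating and passing to the limit of the Riemann sums yields

$$\liminf_{K\to\infty}\ell_K/d\ge\kappa\int_0^Se^{\kappa qb(S-r)-ar}\,dr.$$

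The choice of $\iota_K$ gives $m_K(Y_K)\ge qb\ell_K$, and so $\|Y_{K+1}\|\ge\kappa t_qqb\ell_K$. Consequently,

$$\liminf_{K\to\infty}M/d\ge\kappa^2qb\,t_q\,e^{aT_1}\int_0^Se^{\kappa qb(S-r)-ar}\,dr.$$

The right-hand side is continuous in $(a,b,\kappa,T_1)$ and equals $\underline G(n,T)$ at $(a_q,b_q,1,T)$. We choose nearby values that satisfy the strict inequalities, and then choose $K$ so that $M/d>G$. This ratio does not depend on $d$, so a large $d$ completes the proof. ∎

Next, write $x=(z,y)\in\mathbb R\times\mathbb R^p$. For a clock speed $\omega>0$, define

$$z(r)=\omega\int_0^re^{as}\,ds,\qquad x_k=\big(z(r_k),e^{ar_k}Y_k\big).\tag{14}$$

**Lemma 4.** *Fix parameters as in Lemma 3, and fix $V<\infty$. For all sufficiently large $\omega$, there are smooth dynamics*

$$f^k(x,\theta)=\big(az+\omega,\ ay+\theta_1\Psi^k(z,y)\big),\qquad0\le k\le K,$$

*that satisfy (5), with $\Psi^k$ bounded uniformly in $x$ and $\omega$, such that:*

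- *(a) under $f^0$, we have $\bar d(x_0)\le d$;*
- *(b) a smooth $\Theta$-valued signal steers $f^k$ from $x_k$ to $x_{k+1}$ during $I_k$;*
- *(c) for $1\le k\le K$, the dynamics $f^{k-1}$ and $f^k$ agree on a neighborhood of $\mathcal R_V(x_k)$.*

*Proof.* Choose $\varepsilon_0>0$ with $a+b\varepsilon_0<\mu$ and $\sqrt{a^2+b^2}+b\varepsilon_0<L$. Let $v_k=Y_{k+1}-Y_k\ne0$. The Appendix constructs smooth, compactly supported maps $\Pi_k:\mathbb R^p\to\mathbb R^p$ and a radius $\varrho>0$ such that

$$\Pi_k(Y)=0\ \text{ if }\|Y\|<\varrho,\qquad\Pi_k(Y)=v_k\ \text{ if }\|Y-v_k\|<\varrho,\qquad\min_{s\in[0,1]}\|\partial_Y\Pi_k(Y)-sI\|\le\varepsilon_0.\tag{15}$$

It also constructs smooth functions $\beta_j$, compactly supported in the interior of $I_j$, such that

$$|\beta_j|\le1,\qquad\int\beta_j^2=\kappa|I_j|,\qquad\sup_r\Big|\int_{-\infty}^r\beta_j\Big|\le\varepsilon_1,\tag{16}$$

for any prescribed $\varepsilon_1>0$. We take $\varepsilon_1$ so small that $(1+V)\varepsilon_1\sum_jm_j(Y_k)<\varrho$ for all $k$.

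For $0\le j,k\le K$, set

$$S_{jk}=e_{\iota_j}e_{\iota_k}^\top-e_{\iota_k}e_{\iota_j}^\top,\qquad P_j^k(Y)=m_j(Y_k)e_{\iota_j}+bS_{jk}\Pi_k(Y-Y_k).$$

The vector $S_{jk}v_k$ equals $\|v_k\|e_{\iota_j}$ if $\iota_j\ne\iota_k$, and vanishes otherwise. By (13) and (15),

$$P_j^k(Y)=m_j(Y_i)e_{\iota_j}\quad\text{whenever }\|Y-Y_i\|<\varrho,\quad i\in\{k,k+1\}.\tag{17}$$

Define

$$\Psi^k\big(z(r),e^{ar}Y\big)=e^{ar}\sum\nolimits_j\beta_j(r)P_j^k(Y),$$

and let $\Psi^k=0$ for $z\notin[0,z(T_1)]$. This function is smooth, and it is bounded independently of $\omega$. In the coordinates $(r,Y)$, the dynamics $f^k$ read

$$\dot r=1,\qquad\dot Y=\theta_1\sum\nolimits_j\beta_j(r)P_j^k(Y).\tag{18}$$

We verify (5). For $r\in I_j$,

$$\partial_y\Psi^k=\beta_jbS_{jk}\,\partial_Y\Pi_k,\qquad\partial_z\Psi^k=\omega^{-1}\big[(a\beta_j+\beta_j')P_j^k-a\beta_j(\partial_YP_j^k)Y\big].$$

The bracket is bounded independently of $\omega$, because $\Pi_k$ has compact support. Hence the Jacobian of $f^k$ is $aI+S'+E$, where $S'$ is skew-symmetric, $\|S'\|\le b$, and $\|E\|\le b\varepsilon_0+O(1/\omega)$ uniformly. We have $\|aI+S'\|\le\sqrt{a^2+b^2}$ and $w^\top S'w=0$, so (5) holds for large $\omega$.

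For (a), the estimated flow from $x_0$ has $Y=0$. On $I_j$, (17) then gives $\|\Psi^0\|\le e^{ar}m_j(0)\le d$.

For (b), use $\theta_1=\beta_k(r)$. Since $S_{kk}=0$, (18) becomes $\dot Y=\beta_k^2m_k(Y_k)e_{\iota_k}$ on $I_k$. By (13) and (16), this moves $Y_k$ to $Y_{k+1}$.

For (c), (17) shows that $f^{k-1}$ and $f^k$ agree on the open set $\{\|Y-Y_k\|<\varrho\}$. Consider a trajectory from $x_k$ whose parameter signal has variation at most $V$. While it remains in this set, integration by parts and (16) give

$$\|Y(r)-Y_k\|\le\sum_{j\ge k}m_j(Y_k)\Big|\int_{r_k}^r\theta_1\beta_j\Big|\le(1+V)\varepsilon_1\sum_jm_j(Y_k)<\varrho.$$

Thus the trajectory never leaves the set. ∎

**Theorem 2.** *Let $n\ge3$, $N\ge1$, and $T>t_q$. Consider any trajectory-based rule with gain $G<\underline G(n,T)$. Then there are a smooth system (1) with box input constraints, a ball-shaped obstacle, and a half-space backup set that satisfy Assumption 1, together with a state $x^*\in\widehat{\mathcal C}_{\rm I}(0)$ at which (3) has no solution at $t=0$. This holds for all $\alpha,\alpha_{\rm b}$ and every estimator that starts at rest.*

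*The same instance satisfies Assumption 2 for $(D,\lambda)=(D_{\max},\Lambda(1))$ and every compact $\mathcal O$.*

*Proof.* Apply Lemmas 3 and 4 with the constants $G,c_0,V$ of the rule. Let $T_2=(T_1+T)/2$ and

$$h(x)=\sqrt{1+\|x-x_{K+1}\|^2}-R,\qquad h_{\rm b}(x)=z-z(T_2),$$

where $R\in(1,2)$ will be selected later. Both Lipschitz constants equal one.

We first fix $\omega$. The set $\mathcal C_{\rm B}$ is invariant, since $\dot z=\omega e^{aT_2}>0$ on its boundary. For large $\omega$,

$$h-h_{\rm b}\ge z(T_2)-z(T_1)-2>0,$$

so Assumption 1 holds for every $f^k$ and every $R$. By (6), $\epsilon_{\rm b}$ is bounded independently of $\omega$. Hence, for large $\omega$, every state with $z=z(r)$ and $r\in[0,T_1]$ satisfies

$$\bar h_{\rm b}(x,0)\ge z(T)-z(T_2)-\epsilon_{\rm b}>0.\tag{19}$$

For $(D_{\max},\Lambda(1))$, both $D$ and $\delta$ are bounded independently of $x$ and $\omega$. When $h_{\rm b}(\xi)=\delta$, inequality (11) reads $\omega e^{aT_2}+a\delta\ge\Lambda(1)\delta+D$. It holds for large $\omega$, which proves the last statement of the theorem.

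We now locate $x^*$. Let $\epsilon^k$ be the tightening assigned to $f^k$, which does not depend on $R$. Define

$$W_k(x)=\min_{\tau\in[0,T]}\Big[\sqrt{1+\|\hat\varphi(\tau,x,0)-x_{K+1}\|^2}-\epsilon^k(\tau,x,0)\Big].$$

The estimated flow at $t=0$ is the same for all $k$. From $x_0$, it follows the axis $y=0$, whose distance from $x_{K+1}$ is $M$. We therefore have

$$W_0(x_0)\ge M-Gd-c_0\ge2,\qquad W_{k-1}(x_k)=W_k(x_k),\qquad W_K(x_{K+1})\le1.$$

The first relation uses Lemma 4(a) and (6). The second uses Lemma 4(c) and Definition 2. The third follows by taking $\tau=0$ and using $\epsilon^K\ge0$.

Concatenate the trajectories of Lemma 4(b) into a path $\xi(r)$, and put $W(r)=W_k(\xi(r))$ on $I_k$. On each slot, $W$ is the minimum of a $C^1$ family over a compact index set, so it is Lipschitz. It is also continuous at the slot boundaries, with $W(0)\ge2$ and $W(T_1)\le1$. Hence there is a point $r^*$ in the interior of some $I_k$ at which $W$ is differentiable and

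$$W(r^*)\in(1,2),\qquad W'(r^*)<0.$$

Select $f_{\rm b}=f^k$, $R=W(r^*)$, and $x^*=\xi(r^*)$. Then $\min_\tau\bar h(\tau,x^*,0)=0$, and (19) gives $x^*\in\widehat{\mathcal C}_{\rm I}(0)$.

Let $\tau^*$ be a minimizer. Near $r^*$, the function $\bar h(\tau^*,\xi(r),0)+R-W(r)$ is nonnegative, and it vanishes at $r^*$. Its derivative there is therefore zero. If $\theta^*\in\Theta$ is the value of the steering signal at $r^*$, we obtain

$$\bar h(\tau^*,x^*,0)=0,\qquad\partial_x\bar h(\tau^*,x^*,0)\,f_{\rm b}(x^*,\theta^*)<0.\tag{20}$$

Finally, take the plant $\dot x=f_{\rm b}(x,\theta)+u$ with $k_{\rm b}=0$ and $\mathcal U=[-\bar u,\bar u]^n$. Since the estimator starts at rest, $\partial_t\bar h=0$ at $t=0$. For small $\bar u>0$, (20) shows that every $u\in\mathcal U$ violates (3) at $\tau=\tau^*$ and $\eta=\theta^*$. ∎

To combine the two theorems, fix a nested, proportional estimator that starts at rest. Consider the plants that satisfy Assumption 1, and that satisfy Assumption 2 for $(D_{\max},\Lambda(1))$ on every compact set. Call a rule *feasible* if, for every such plant and every $x\in\widehat{\mathcal C}_{\rm I}(0)$, (3) is solvable at $t=0$ for some $\alpha,\alpha_{\rm b}$. Let $G^\star(n,T)$ be the infimum of the gains of feasible trajectory-based rules.

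**Corollary 1.** *For $n\ge3$, $N\ge1$, and $T>t_q$,*

$$\frac1e\int_{t_q}^T\exp\Big[\Lambda\Big(\frac{n-2}{n-1}\Big)s\Big]ds\ \le\ G^\star(n,T)\ \le\ \int_0^Te^{\Lambda(1)s}\,ds.\tag{21}$$

*In particular:*

1. *If $\mu=L$, then $\sup_{n\ge3}G^\star(n,T)$ lies between $e^{-1}-o(1)$ and $1$ times $e^{\sqrt2LT}/(\sqrt2L)$ as $T\to\infty$.*
2. *If $\mu=-c<0$, then $G^\star$ is bounded uniformly in $n\ge3$ and $T$ if and only if $c>L/\sqrt2$. If $c<L/\sqrt5$, it grows exponentially in $T$ already for $n=3$.*

*Proof.* Theorem 2 gives the lower bound. The rule (4) with $(D_{\max},\Lambda(1))$ is trajectory-based and has the gain on the right of (21). It is feasible by Theorem 1.

As $n\to\infty$, the lower bound tends to $e^{-1}\int_{1/b_1}^Te^{\Lambda(1)s}ds$. The two statements now follow from (7), because for $\mu=-c$ we have $\Lambda(1)<0$ exactly when $c>L/\sqrt2$, and $\Lambda(1/2)>0$ exactly when $c<L/\sqrt5$. ∎

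*Remark 2.* For $n=3$, $N=1$, and $\mu=L$,

$$\underline G(3,T)=\frac{2}{\sqrt5\,eL}\big(e^{\sqrt5LT/2}-e^5\big).$$

This exceeds the Gronwall gain $(e^{LT}-1)/L$ whenever $LT\ge10$. Thus the tightening of [1], and every smaller trajectory-based tightening, is then infeasible on some three-state system. The gap is larger under contraction. Every backup trajectory, even with a time-varying parameter, stays within $\bar d/c$ of the prediction, while a feasibility guarantee can require a gain exponential in $T$.

*Remark 3.* Small input bounds are not essential. One may instead use a scalar input $u\in[0,\bar u]$, with any $\bar u>0$, $k_{\rm b}=0$, and the constant input vector $g=-\partial_x\bar h(\tau^*,x^*,0)^\top$. Moreover, the violation of (3) is strict, so for each $\alpha$ it persists on all sufficiently fine grids of $\tau$.

*Remark 4.* Theorem 2 does not contradict the safety theorem of [1], and switching to $k_{\rm b}$ at an infeasible state remains safe. It also does not cover designs that use more information, such as a global bound on $\psi$ or on second derivatives, reachability computations over sets, or a prediction stored from an earlier time. The systems of Lemma 4 share the constants $L$ and $\mu$, but their drift and higher derivatives can be large.

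## V. Affine System Example

Theorem 1 requires the larger rate $\Lambda(\sqrt N)$ for the component-wise bound $D_\Sigma$. We show with an explicit example that this rate cannot be lowered, even for short horizons.

**Theorem 3.** *Let $N\ge1$, $T>0$, and $\mu\le\lambda<\Lambda(\sqrt N)$, and use (4) with $D_\Sigma$. Then there are a system with $N+2$ states whose backup dynamics are affine in $x$, and a state $x^*\in\widehat{\mathcal C}_{\rm I}(0)$, with the following properties. Assumptions 1 and 2 hold with $\mathcal O=\{x^*\}$. Nevertheless, (3) has no solution at $x^*$ and $t=0$, for any $\alpha,\alpha_{\rm b}$ and any estimator that starts at rest.*

*Proof.* Let $(a,b)=(a_{\sqrt N},b_{\sqrt N})$ and $x=(z,y_0,\dots,y_N)$, and write $e_i$ for the unit vector along $y_i$. For $\omega,v>0$, take

$$\dot z=az+\omega,\qquad\dot y=ay+ve_0+\frac b{\sqrt N}\sum_{i=1}^N\theta_i(y_0e_i-y_ie_0).\tag{22}$$

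The Jacobian is $aI$ plus a skew-symmetric matrix of norm at most $b$, so (5) holds.

Let $x^*$ have $z=y_0=0$ and $y_1=\dots=y_N=-A$, where $A>0$. Take $\eta=(1,\dots,1)$ and put $w_0=\sqrt N\,bA$. At $x^*$, all columns $\psi_i$ point along $e_0$. By (9),

$$w(\tau)=w_0e^{a\tau}e_0,\qquad D_\Sigma(x^*)\le w_0+N\sigma.$$

Along the estimated flow, $y_0(s)=v\int_0^se^{ar}dr$ and $y_i(s)=-Ae^{as}$. Thus $\partial_{y_0}D_\Sigma$ lies in $[0,\sqrt Nb]$, and it tends to $\sqrt Nb$ for each $s>0$ as $v\to\infty$. By (10) and dominated convergence,

$$\lim_{v\to\infty}\big(\|w(\tau)\|+\mathcal L\delta\big)\ge w_0\big(\Lambda(\sqrt N)-\lambda\big)\int_0^\tau e^{\lambda(\tau-s)+as}\,ds-N\sigma e^{\lambda\tau}.$$

Choose $A$, and then $v$, so that $\|w\|+\mathcal L\delta>0$ at $\tau=T/2$. Next, choose $H>1+\max_\tau\delta(\tau,x^*,0)$ so large that

$$\frac H{\sqrt{1+H^2}}\|w\|+\mathcal L\delta>0\quad\text{at }\tau=T/2.\tag{23}$$

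None of these quantities depends on $\omega$.

Place the obstacle at $o=\hat\varphi(T/2,x^*,0)+He_0$. With $z(\cdot)$ as in (14), define

$$h(x)=\sqrt{1+\|x-o\|^2}-R,\qquad h_{\rm b}(x)=z-z(3T/4).$$

Choose $R$ so that $\min_\tau\bar h(\tau,x^*,0)=0$, and let $\tau_\omega$ be a minimizer.

Now let $\omega\to\infty$. Comparison with $\tau=T/2$ shows that $\|\hat\varphi(\tau_\omega)-o\|$ stays bounded, so $\tau_\omega\to T/2$. In particular, $\partial_\tau\bar h(\tau_\omega)=0$ for large $\omega$. This equation shows that $\omega e^{a\tau_\omega}\big(z(\tau_\omega)-z(T/2)\big)$ stays bounded. Consequently,

$$\hat\varphi(\tau_\omega)-o\to-He_0,\qquad R\to\sqrt{1+H^2}-\delta(T/2)>1.$$

At $\tau_\omega$, we have

$$\partial_x\bar h\,f_{\rm b}(x^*,\eta)=\mathcal L\bar h=\nabla h(\hat\varphi)\,w-\mathcal L\delta,$$

which tends to the negative of the expression in (23). Thus (20) holds for large $\omega$.

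The set $\mathcal C_{\rm B}$ is invariant as before. For large $\omega$, we also have $h>h_{\rm b}$ everywhere, and $\bar h_{\rm b}>0$ at $x^*$ for all $(\hat\theta,\rho)\in\mathcal P$. Both assumptions therefore hold, and $x^*\in\widehat{\mathcal C}_{\rm I}(0)$. We add the input as in the last step of the proof of Theorem 2. ∎

For $\mu=L$, Theorems 1 and 3 place the threshold at $\sqrt{N+1}\,L$. With six unknown parameters, as in the quadrotor model of [1], a general feasibility guarantee for $D_\Sigma$ therefore needs the rate $\sqrt7L$. Using $D_{\max}$ with equal DREM gains lowers it to $\sqrt2L$.

## VI. Conclusion

We showed that, for trajectory-based tightenings, a worst-case feasibility guarantee costs more than a valid flow bound. The optimal dimension-independent rate is $\Lambda(1)$, which equals $\sqrt2L$ for Lipschitz dynamics and is positive under contraction slower than $L/\sqrt2$. One rollout attains it under a terminal condition, for nested, proportional estimators. The component-wise formula of [1] needs exactly $\Lambda(\sqrt N)$. In a fixed dimension $n$, our bounds leave a gap between $\Lambda((n-2)/(n-1))$ and $\Lambda(1)$. The effect of a known bound on second derivatives also remains open.

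## Appendix

We construct the functions in (15) and (16).

Let $\zeta_0:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. Put $\zeta(s)=\zeta_0(\gamma\ln s)$ and $\zeta(0)=1$, with $\gamma>0$ so small that $|s\zeta'(s)|\le\varepsilon_0$. The map $Z_R(Y)=\zeta(\|Y\|/R)Y$ is smooth, equals $Y$ near the origin, and vanishes for $\|Y\|\ge R$. Its Jacobian is within $\varepsilon_0$ of $\zeta(\|Y\|/R)I$.

Given $v_k\ne0$, let $R_0=\|v_k\|/3$, and choose $R_1$ so that $Z_{R_1}(Y)=Y$ for $\|Y\|\le2\|v_k\|$. Define

$$\Pi_k(Y)=Z_{R_1}(Y)-Z_{R_0}(Y)-Z_{R_0}(Y-v_k).$$

This map equals $0$ near $0$ and $v_k$ near $v_k$. The last two terms have disjoint supports, on which the first term is the identity. The Jacobian is therefore always within $\varepsilon_0$ of $sI$ for some $s\in[0,1]$. There are finitely many $k$, so a common radius $\varrho$ exists, and (15) follows.

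For (16), take a smooth function $\beta$, compactly supported in $(0,1)$ and odd about $1/2$, with $|\beta|\le1$ and $\int_0^1\beta^2=\kappa$. Since $\kappa<1$, it can be obtained by smoothing and scaling a square wave. Let $\beta_j$ consist of $Q$ consecutive copies of $\beta$, rescaled in time to fill $I_j$. Then $\int\beta_j^2=\kappa|I_j|$. Each copy has zero mean, so the primitive of $\beta_j$ is bounded by $|I_j|/Q$, which is at most $\varepsilon_1$ for large $Q$.

## References

[1] E. Daş, D. E. J. van Wijk, T. G. Molnar, A. D. Ames, and J. W. Burdick, "Robust adaptive backup control barrier functions," arXiv:2607.20842, 2026.

[2] A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada, "Control barrier function based quadratic programs for safety critical systems," *IEEE Trans. Autom. Control*, vol. 62, no. 8, 2017.

[3] T. Gurriet, M. Mote, A. Singletary, P. Nilsson, E. Feron, and A. D. Ames, "A scalable safety critical control framework for nonlinear systems," *IEEE Access*, vol. 8, 2020.

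[4] Y. Chen, M. Jankovic, M. Santillo, and A. D. Ames, "Backup control barrier functions: Formulation and comparative study," arXiv:2104.11332, 2021.

[5] D. E. J. van Wijk, S. Coogan, T. G. Molnar, M. Majji, and K. L. Hobbs, "Disturbance-robust backup control barrier functions: Safety under uncertain dynamics," arXiv:2409.07700, 2024.

[6] D. E. J. van Wijk et al., "Uncertainty estimators for robust backup control barrier functions," arXiv:2503.15734, 2025.

[7] D. E. J. van Wijk et al., "Output feedback backup control barrier functions: Safety guarantees under input bounds and state estimation error," arXiv:2604.19893, 2026.

[8] V. Freire, S. Jafarpour, and M. M. Nicotra, "Robust dynamic safety margins are robust control barrier functions," arXiv:2610.37900, 2026.

[9] J. Köhler, R. Soloperto, M. A. Müller, and F. Allgöwer, "A computationally efficient robust model predictive control framework for uncertain nonlinear systems," arXiv:1910.12081, 2019.

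[10] J. Köhler, P. Kötting, R. Soloperto, F. Allgöwer, and M. A. Müller, "A robust adaptive model predictive control framework for nonlinear uncertain systems," arXiv:1911.02899, 2019.

[11] A. Sasfi, M. N. Zeilinger, and J. Köhler, "Robust adaptive MPC using control contraction metrics," arXiv:2209.11713, 2022.

[12] L. Knoedler et al., "Safety on the fly: Constructing robust safety filters via policy control barrier functions at runtime," arXiv:2410.11157, 2024.

[13] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[14] S. Aranovskiy, A. Bobtsov, R. Ortega, and A. Pyrkin, "Performance enhancement of parameter estimators via dynamic regressor extension and mixing," *IEEE Trans. Autom. Control*, vol. 62, no. 7, 2017.
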